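# Function Learning with Fewer than k+1 Values per Query

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delaunay interpolation in $\mathbb R^k$ stores $N$ samples and answers each query from $k+1$ of them. We determine what is lost when a query may read only $m\le k$ stored values. For fixed $k$, and functions with bounded first and second derivatives, the best worst case error on the unit cube has order $N^{-\gamma}$, where

$$\gamma=\frac2k\left(1-\binom km\Big/\binom{2k}m\right).$$

The lower bound holds for every space spanned by $N$ measurable functions of which at most $m$ are nonzero at any point. It also holds for every deterministic method which reads $m$ out of $N$ stored linear measurements. The rate is attained by convex combinations of $m$ samples from a union of grids. Samples drawn uniformly from a larger cube attain it in expectation at each point.

## Introduction

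Omohundro [1989] proved that, for functions with bounded second derivatives, the Delaunay triangulation minimizes the worst case error of linear interpolation at every point. With $N$ well spread samples at spacing $h=N^{-1/k}$, his bound is of order $h^2$. He also emphasized how little a query costs: one simplex is found, and its $k+1$ values are read.

The accuracy of the method is now well understood. Sharp error bounds and further optimality properties appear in [Waldron, 1998], [Chen and Xu, 2004] and [Opocher, 2026]. No method which stores $N$ numbers depending continuously on the function can improve the order $h^2$ [DeVore et al., 1989]. For the corresponding theory of optimal and random samples, see [Krieg and Sonnleitner, 2020] and [Krieg and Ullrich, 2026].

These lower bounds count the values stored. Here we ask how far one can reduce the number $m$ of values read. The nearest neighbor rule has $m=1$ and error of order $h$, and Delaunay interpolation has $m=k+1$ and error of order $h^2$. To our knowledge the optimal order was not known for any $m$ in between. We find it for all $k$ and $m$, up to factors depending only on $k$. The first few exponents of $h$ are:

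| | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m=5$ |
|---|---|---|---|---|---|
| $k=2$ | 1 | 5/3 | 2 | 2 | 2 |
| $k=3$ | 1 | 8/5 | 19/10 | 2 | 2 |
| $k=4$ | 1 | 11/7 | 13/7 | 69/35 | 2 |
| $k\to\infty$ | 1 | 3/2 | 7/4 | 15/8 | 31/16 |

Thus $k+1$ cannot be reduced without losing a power of $N$, even if the samples are replaced by the coefficients of an arbitrary basis. The loss in the exponent, however, falls by at least half with each additional value read. Our optimal rule uses the nearest neighbor together with samples at rapidly increasing distances. Unlike Delaunay interpolation, it is discontinuous in the test point.

Several earlier ideas are related. Few reads per query is the principle of the CMAC memory [Albus, 1975], and lines through pairs of samples were used for classification in [Li and Lu, 1999]. Overlaid anisotropic grids and partitions improve approximation rates in [Smolyak, 1963] and [Davydov and Rabarison, 2014]. Our upper bounds correct a residual greedily, as in approximate versions of Carathéodory's theorem [Combettes and Pokutta, 2023].

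Our lower bound borrows cell sampling from the theory of data structures [Panigrahy et al., 2010], [Larsen, 2012]. It also uses the division of set systems into structured and spread parts from work on sunflowers [Alweiss et al., 2021]. The new step is geometric. We show that test points which share $j$ stored values must mostly lie near a flat of dimension $j-1$ or else share further values, and we follow this alternative through all scales.

The next section defines the learners. We then prove the lower bound through six lemmas. The last section gives the matching upper bounds, and a version for arbitrary dense samples whose constant does not depend on the dimension.

## Basic Concepts

Let $Q=[0,1]^k$. Let $F$ be the set of $C^2$ functions on $\mathbb R^k$ with $|\nabla f|\le1$ whose second derivative along every line is at most 2 in absolute value. This is essentially Omohundro's class $F_1$ with a bound on the slope. Such a bound is needed because an affine function can vanish at $k$ given samples and be arbitrarily large off their affine hull. The set $F$ is convex and symmetric.

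We write $a\lesssim b$ if $a\le Kb$ with $K$ depending only on $k$, and $a\asymp b$ if also $b\lesssim a$. A *$j$-flat* is an affine subspace of dimension $j$. The only $(-1)$-flat is the empty set, which is infinitely far from every point.

An *$(N,m)$-learner* stores real numbers $a_1(f),\dots,a_N(f)$. Given $y\in Q$, it reads at most $m$ of them and deterministically produces an estimate $\hat f(y)$. To prevent many numbers from being packed into the digits of one, we require it to be of at least one of three kinds.

1. *Basis expansion.* Here $\hat f(y)=\sum_i a_i(f)\phi_i(y)$ for fixed functions $\phi_i$, at most $m$ of which are nonzero at any point. The coefficients may depend on $f$ in any way.
2. *Continuous storage.* Each $a_i$ is continuous on the convex hull of any finite subset of $F$. The indices read depend only on $y$. The estimate is any function of $y$ and the values read.
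3. *Linear storage.* Each $a_i$ is a fixed linear functional, such as a sample value or a derivative. Each index read may depend on $y$ and on the values already read. The estimate is again arbitrary.

Let $S(y)$ be the set of indices read at $y$. For the third kind this means the indices read when all answers are zero. We assume that $S$ is measurable. By adding unused values and reads we may take $|S(y)|=m$. For a set $Y$, put $S(Y)=\bigcup_{y\in Y}S(y)$.

A finite set $Y$ is *$\varepsilon$-free* if every function from $Y$ to $[-\varepsilon,\varepsilon]$ is the restriction of a member of $F$.

Both bounds use the same sequence of lengths. Put $\beta_j=\binom kj/\binom{2k}j$ for $0\le j\le k$, so that $\gamma=\frac2k(1-\beta_m)$ and $\beta_j/\beta_{j+1}=1+k/(k-j)$ for $j<k$. Given $h>0$ and $h^2\le\varepsilon\le1$, define

$$x_j=(h/\sqrt\varepsilon)^{1/\beta_j},\qquad \delta_j=\varepsilon x_j/h. \tag{EQ 1}$$

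These sequences are non-increasing, with $x_0\le1$, $\delta_0=\sqrt\varepsilon$ and $\delta_1=h$.

Suppose $t\ge1$ and $j+t\le k$, and let $d=k-j-t+1$. The ratio $\beta_j/\beta_{j+t}$ is a product of $t$ factors, each at least 2, the last of which is $1+k/d$. It is therefore at least $1+tk/d$. Hence

$$\delta_{j+t}^{\,k-j-t+1}\le\delta_j^{\,k-j-t+1}\,x_j^{kt},\qquad\text{with equality if }t=1. \tag{EQ 2}$$

## A Lower Bound for Learners Which Read m Values

**Theorem 1.** Let $1\le m\le k$. For every $(N,m)$-learner and every measurable $G\subset Q$ of volume at least $1/2$, there are $y\in G$ and $f\in F$ with

$$|\hat f(y)-f(y)|\gtrsim N^{-\gamma}. \tag{EQ 3}$$

The first lemma reduces the theorem to finding a free set which reads fewer values than it has points. The remaining lemmas find such a set.

**Lemma 1.** If $Y\subset Q$ is $\varepsilon$-free and $|S(Y)|<|Y|$, then the learner errs by at least $\varepsilon$ for some $f\in F$ and $y\in Y$.

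**Proof.** For a basis expansion, a dimension count gives numbers $u_y$, not all zero, with $\sum_{y\in Y}u_y\phi_i(y)=0$ for every $i$. Choose $f\in F$ with $f(y)=\varepsilon\operatorname{sign}u_y$ on $Y$. Then $\sum u_y(f(y)-\hat f(y))=\varepsilon\sum|u_y|$, which gives the claim.

For the other two kinds we use the antipodal argument of [DeVore et al., 1989]. For each $\sigma\in\{-1,1\}^Y$ choose $f_\sigma\in F$ equal to $\varepsilon\sigma$ on $Y$. For $v\in[-1,1]^Y$ put

$$f_v=\sum_\sigma\Big(\prod_{y\in Y}\frac{1+\sigma_yv_y}2\Big)f_\sigma .$$

Then $f_v\in F$, and $f_v=\varepsilon v$ on $Y$. The map $v\mapsto(a_i(f_v))_{i\in S(Y)}$ is continuous on the boundary of the cube, which is a sphere of dimension $|Y|-1\ge|S(Y)|$. By the Borsuk–Ulam theorem it agrees at some pair $v,-v$. Take $y$ with $|v_y|=1$.

A learner of the second kind gives the same answer at $y$ for $f_v$ and $f_{-v}$, although their values differ by $2\varepsilon$. A learner of the third kind reads only zeros at $y$ for both functions $\pm(f_v-f_{-v})/2$, whose values also differ by $2\varepsilon$. Q.E.D.

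Call a list $y_0,\dots,y_j$ *$\lambda$-thick* if the following holds for $1\le i\le j$: the distance $b_i$ from $y_i$ to the affine hull of $y_0,\dots,y_{i-1}$ is at least $\lambda$, and no later point of the list is farther than $b_i$ from that hull. A single point is always thick.

**Lemma 2.** There is $c_0=c_0(k)>0$ with the following property. Let $0<\varepsilon\le\lambda\le\sqrt\varepsilon$ and $r=\varepsilon/\lambda$. Any finite union of $\lambda$-thick lists, each of diameter at most $\sqrt\varepsilon$ and at mutual distances greater than $4r$, is $c_0\varepsilon$-free.

**Proof.** Prescribe values $v_0,\dots,v_j\in[-\varepsilon,\varepsilon]$ on one list. Gram–Schmidt orthogonalization gives orthonormal vectors $e_i$ with

$$y_l-y_0=\sum_{i\le l}b_{li}e_i,\qquad b_{ll}=b_l,\qquad |b_{li}|\le b_i.$$

Choose $g=\sum g_ie_i$ so that $\ell(x)=v_0+g\cdot(x-y_0)$ takes the prescribed values. The triangular system gives

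$$|g_l|b_l\le2\varepsilon+\sum_{i<l}|g_i|b_i .$$

Thus $|g_l|b_l\le2^l\varepsilon$, and $|g|\lesssim\varepsilon/\lambda=r$.

Fix a smooth function $\chi$ equal to 1 on the unit ball and to 0 outside the ball of radius 2. Since $\sqrt\varepsilon\le r\le1$, the function $\ell(x)\chi((x-y_0)/r)$ takes the prescribed values, and $|\ell|\lesssim r^2$ on its support. Its first derivatives are therefore $\lesssim r$ in size, and its second derivatives are $\lesssim1$.

The functions built for different lists have disjoint supports, so a fixed multiple $c_0$ of their sum lies in $F$. Q.E.D.

For the rest of this section let $h=N^{-1/k}$ and $h^2\le\varepsilon\le1$. We study the consequences of the assumption

$$|S(Y)|\ge|Y|\quad\text{for every }c_0\varepsilon\text{-free }Y\subset G. \tag{EQ 4}$$

A *$j$-cell* is a measurable set $A\subset G$ of positive volume and diameter at most $\sqrt\varepsilon$, together with a *core* $J_A$ of $j$ indices contained in $S(y)$ for every $y\in A$. For $0<q\le1$, a nonempty index set $I$ disjoint from $J_A$ is *$q$-popular* in $A$ if

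$$\operatorname{vol}\{y\in A: I\subset S(y)\}>q^{|I|}\operatorname{vol}A .$$

Each $S(y)$ has at most $2^k$ subsets, so at most $2^kq^{-t}$ sets of size $t$ are $q$-popular. A point $y\in A$ is *$q$-light* if $S(y)$ contains no $q$-popular set. An index set $W$ *serves* $y\in A$ if $S(y)\subset J_A\cup W$.

**Lemma 3.** Let $B$ be a set of positive volume consisting of $q$-light points of a $j$-cell $A$. Let $W$ contain each index independently with probability $\rho\ge q$. The probability that $W$ serves no point of $B$ is at most

$$2^k\,\frac q\rho\,\frac{\operatorname{vol}A}{\operatorname{vol}B}. \tag{EQ 5}$$

**Proof.** Let $Z$ be the volume of the served part of $B$. Its mean is $\rho^{m-j}\operatorname{vol}B$.

For $y,y'\in B$ put $I=(S(y)\cap S(y'))\setminus J_A$. The events that $y$ and $y'$ are served are independent if $I$ is empty. Otherwise their covariance is at most $\rho^{2(m-j)-|I|}$. For fixed $y$ there are at most $2^k$ possibilities for $I$. Since $y$ is light, each nonempty one arises for a set of $y'$ of volume at most $q^{|I|}\operatorname{vol}A$. Thus

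$$\operatorname{Var}Z\le2^k\rho^{2(m-j)}\,\frac q\rho\,\operatorname{vol}A\,\operatorname{vol}B .$$

Chebyshev's inequality gives the result. Q.E.D.

**Lemma 4.** There is $c_1=c_1(k)\in(0,1]$ such that (EQ 4) implies the following. Let a finite family of disjoint $j$-cells be given, with $0\le j\le m$. Let $\varepsilon\le\lambda\le\sqrt\varepsilon$ and $0<\eta\le1$, and put

$$q=c_1\eta^2(\lambda h/\varepsilon)^k. \tag{EQ 6}$$

Then one can choose a $(j-1)$-flat for each cell so that the $q$-light points farther than $\lambda$ from the flat of their cell have total volume at most $\eta$.

**Proof.** Call a cell $A$ *bad* if, for every $(j-1)$-flat, the light points of $A$ farther than $\lambda$ from it have volume greater than $\frac\eta2\operatorname{vol}A$. With suitable flats, the other cells contribute at most $\eta/2$ in total. It suffices to show that the bad cells have total volume at most $\eta/2$. Suppose they do not.

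Put $r=\varepsilon/\lambda$. Choose a maximal family of bad cells at mutual distances greater than $4r$, and let $R$ be its size. Since cells have diameter at most $r$, all bad cells are covered by $R$ balls of radius $6r$. Hence $R\gtrsim\eta r^{-k}$. Let

$$\rho=\min\Big(1,\frac R{4(k+1)N}\Big).$$

As $h\le r$, we have $\rho\gtrsim\eta(h/r)^k$, and so $q/\rho\lesssim c_1\eta$. Fix $c_1$ so small that $q\le\rho$ and that (EQ 5) is at most $1/(2k+2)$ whenever $\operatorname{vol}B\ge\frac\eta{2k}\operatorname{vol}A$.

Draw independent sets $W_0,\dots,W_j$ as in Lemma 3. In each chosen cell $A$ we try to build a thick list. Let $L_0$ be the set of its light points, and pick $y_0\in L_0$ served by $W_0$.

Suppose $y_0,\dots,y_{i-1}$ have been picked, where $1\le i\le j$, and let $E$ be their affine hull. Let $B_i$ consist of the points of $L_{i-1}$ whose distance from $E$ exceeds a threshold, chosen so that $\operatorname{vol}B_i=\frac\eta{2k}\operatorname{vol}A$. Put $L_i=L_{i-1}\setminus B_i$, and pick $y_i\in B_i$ served by $W_i$.

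Such a threshold exists and is at least $\lambda$. Indeed, $E$ lies in a $(j-1)$-flat, the cell is bad, and at most $k-1$ sets have been removed from $L_0$. So the points of $L_{i-1}$ farther than $\lambda$ from $E$ have volume greater than $\frac\eta{2k}\operatorname{vol}A$. Also, the level sets of the distance to $E$ have volume zero. All later points are picked from $L_i$, so a completed list is $\lambda$-thick.

The set $B_i$ depends only on $W_0,\dots,W_{i-1}$. By Lemma 3, each list is completed with probability at least $1/2$. The number $R'$ of completed lists thus has mean at least $R/2$, while the size of $W=W_0\cup\dots\cup W_j$ has mean at most $R/4$. Fix an outcome with $R'>|W|$, and let $Y$ be the union of the completed lists. It is $c_0\varepsilon$-free by Lemma 2, and

$$|S(Y)|\le jR'+|W|<(j+1)R'=|Y|.$$

This contradicts (EQ 4). Q.E.D.

We must also keep track of the shapes of the cells. For a bounded set $A$ and $1\le i\le k$, let $w_i(A)$ be the infimum of those $\lambda$ for which $A$ lies within $\lambda$ of some $(i-1)$-flat. These widths do not increase with $i$ or on passing to a subset. Put $\pi_j(A)=w_1(A)\cdots w_{j-1}(A)$, with $\pi_1(A)=1$.

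**Lemma 5.** Let $1\le j\le j+t\le k$. If a measurable set $A'\subset A$ lies within $\lambda$ of a $(j-1)$-flat, then

$$\pi_{j+t}(A')\le\pi_j(A)\lambda^t,\qquad \operatorname{vol}A'\lesssim\pi_j(A)\lambda^{k-j+1}. \tag{EQ 7}$$

**Proof.** We have $w_i(A')\le w_i(A)$ for $i<j$, and $w_i(A')\le\lambda$ for $i\ge j$. This gives the first inequality. For the second it is enough to show that $\operatorname{vol}A'\lesssim w_1(A')\cdots w_k(A')$, and we may assume the volume is positive.

The closed convex hull of $A'$ has the same widths as $A'$. By John's theorem [John, 1948] it contains an ellipsoid with at least $k^{-k}$ times its volume. Let the semi-axes be $\alpha_1\ge\dots\ge\alpha_k$. The ellipsoid contains an $i$-dimensional ball of radius $\alpha_i$, and this ball has a diameter orthogonal to any given $(i-1)$-flat. Hence $\alpha_i\le w_i(A')$. Q.E.D.

**Lemma 6.** There is $c=c(k)\in(0,1]$ such that (EQ 4) fails for $\varepsilon=cN^{-\gamma}$, provided that $\varepsilon\ge h^2$. Consequently Theorem 1 holds.

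**Proof.** For this $\varepsilon$, (EQ 1) gives

$$\delta_m=c^{-1/(2\beta_m)}\,\varepsilon. \tag{EQ 8}$$

We choose $c$ last. None of the implied constants below depends on it.

Assume (EQ 4), and put $\tau=1/(4k+4)$. We partition $G$ into 0-cells and carry out rounds $j=0,\dots,m$. Round $j$ discards volume at most $\tau$ from the $j$-cells, and partitions what is left of them into finitely many cells with larger cores. Pieces of volume zero are ignored. No core has more than $m$ elements, so nothing survives round $m$. This will give $\operatorname{vol}G\le(m+1)\tau\le1/4$, a contradiction.

Along the way we show that, for $1\le i\le m$, the $i$-cells created satisfy

$$\sum_{i\text{-cells }A}\pi_i(A)\lesssim\delta_i^{-(k-i+1)}. \tag{EQ 9}$$

Only rounds $0,\dots,i-1$ create $i$-cells, so it suffices to bound the contribution of each such round.

*Round 0.* Intersect $G$ with a cubical grid to obtain $\lesssim\delta_0^{-k}$ cells with empty cores. Apply Lemma 4 with $\lambda=\delta_0$ and $\eta=\tau$, so that $q\asymp x_0^k$. The flats are empty, so the light points have total volume at most $\tau$. Discard them.

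Assign each remaining point $y$ to the first $q$-popular set $I\subset S(y)$, in some fixed order. The points of a cell assigned to $I$ form a new cell with core $I$. There are $\lesssim\delta_0^{-k}x_0^{-kt}$ new $t$-cells, and each has $\pi_t\le\delta_0^{t-1}$. By (EQ 2), their contribution obeys (EQ 9).

*Round $j\ge1$.* All the $j$-cells have now been created, and they satisfy (EQ 9). By Lemma 5 there is a constant $\theta_j\in(0,1]$, depending only on $k$ and $j$, with the following property. However a $(j-1)$-flat is chosen for each $j$-cell, the points within $\theta_j\delta_j$ of the flat of their cell have total volume at most $\tau/2$.

Take scales $\lambda_s=2^s\lambda_0$ for $0\le s\le n$, where

$$\lambda_n=\sqrt\varepsilon,\qquad \theta_j\delta_j/2<\lambda_0\le\theta_j\delta_j .$$

By (EQ 8) and $\delta_j\ge\delta_m$, we have $\lambda_0\ge\varepsilon$ if $c$ is small enough. These $m$ requirements, one for each $j$, are the only conditions on $c$.

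For each $s$ apply Lemma 4 with $\lambda=\lambda_s$ and $\eta=\eta_s=2^{-s/4}\tau/20$. It gives flats $E_{A,s}$ for the threshold

$$q_s\asymp2^{s(k-1/2)}x_j^k. \tag{EQ 10}$$

For every $s$, discard the $q_s$-light points farther than $\lambda_s$ from $E_{A,s}$. This removes volume at most $\sum\eta_s<\tau/2$. Also discard the points within $\lambda_0$ of $E_{A,0}$, which removes at most $\tau/2$ more.

No $q_0$-light point remains. If $j=m$, every point is light, so nothing remains and the round is complete. We may therefore suppose $1\le j<m$, and in particular $k\ge2$.

Give each remaining point $y\in A$ the largest label $s$ for which it is not $q_s$-light. If $s<n$, then $y$ is $q_{s+1}$-light and so lies within $2\lambda_s$ of $E_{A,s+1}$. If $s=n$, note that all of $A$ lies within $\lambda_n$ of any flat which meets $A$. In either case, the points of $A$ with label $s$ lie within $2\lambda_s$ of a single $(j-1)$-flat.

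Divide these points according to the first $q_s$-popular set $I\subset S(y)$, and give each piece the core $J_A\cup I$. For given $A$ and $s$ there are $\lesssim q_s^{-t}$ pieces with $|I|=t$. By Lemma 5, (EQ 9) and (EQ 10), the sum of $\pi_{j+t}$ over all these new $(j+t)$-cells is

$$\lesssim\sum_A\pi_j(A)\sum_s\Big(\frac{\lambda_s}{q_s}\Big)^t\lesssim\delta_j^{-(k-j-t+1)}x_j^{-kt}\sum_{s\ge0}2^{-st(k-3/2)}\lesssim\delta_{j+t}^{-(k-j-t+1)}.$$

The last step uses $k\ge2$ and (EQ 2). This proves (EQ 9), and the contradiction follows.

Lemma 1 now gives an error of at least $c_0cN^{-\gamma}$ at some point of $G$. Since $\gamma<2/k$, the condition $\varepsilon\ge h^2$ holds for all $N\ge N_0(k)$. A learner with smaller $N$ is also an $(N_0,m)$-learner, so the theorem holds for every $N$ after a change of constant. Q.E.D.

## Samples Which Attain the Bound

We now store only function values on a finite set $P$, and answer with a convex combination of at most $m$ of them. The choice of samples and weights depends only on $P$ and the test point $y$. Geometrically, this is linear interpolation on a simplex of dimension less than $m$ which passes close to $y$. Let $e_m(P,y)$ be the least worst case error over $F$ of such a combination.

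**Theorem 2.** Let $1\le m\le k$.

(a) For every $N$ there is a set $P\subset[-1,2]^k$ of at most $N$ points with $e_m(P,y)\lesssim N^{-\gamma}$ for all $y\in Q$.

(b) Let $P$ consist of $N$ independent uniform points of $[-1,2]^k$. Then $\mathbb E\,e_m(P,y)\lesssim N^{-\gamma}$ for each $y\in Q$. With probability tending to one as $N\to\infty$, we also have $e_m(P,y)\lesssim(\log N/N)^\gamma$ throughout $Q$.

By Theorems 1 and 2, the number of stored values needed for error $\varepsilon$ with $m\le k$ reads per query has exact order $\varepsilon^{-1/\gamma}$.

**Proof.** Take coordinates with origin at $y$. For $f\in F$, Taylor's formula gives $|f(p)-f(0)-\nabla f(0)\cdot p|\le|p|^2$. So if $u_i\ge0$ and $\sum u_i\ge1$, then

$$\left|\frac{\sum u_if(p_i)}{\sum u_i}-f(0)\right|\le\Big|\sum u_ip_i\Big|+\sum u_i|p_i|^2. \tag{EQ 11}$$

We call $\sum u_ip_i$ the *residual* and $\sum u_i|p_i|^2$ the *cost*.

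Let $0<h\le(2k+1)^{-2}$ be a parameter, and use (EQ 1) with $\varepsilon=h^{k\gamma}$, so that $\delta_m=\varepsilon$. For $0\le j<m$ put

$$r_j=\varepsilon/\delta_j=h/x_j,\qquad \omega_j=r_j\delta_{j+1}/\delta_j .$$

Then $\omega_0=h$ and $\omega_j\le r_j$. Since $r_j=h^{1-\beta_m/\beta_j}$, we have $r_0\le\dots\le r_{m-1}\le\sqrt h$. The equality case of (EQ 2) gives

$$r_j^{\,j}\,\omega_j^{\,k-j}=h^k. \tag{EQ 12}$$

Let $\kappa=(2k+1)^{-k}$. A *$j$-plate* is the product of a $j$-dimensional ball of radius $\kappa r_j$ and an orthogonal $(k-j)$-dimensional ball of radius $\omega_j$, in any position. By (EQ 12), every plate has volume $\asymp h^k$.

*The interpolation rule.* We claim that $e_m(P,y)\lesssim\varepsilon$ if $P$ meets every $j$-plate contained in the sampling cube, for $0\le j<m$. Write $\bar v=v/|v|$.

Choose a sample $p_0$ with $|p_0|\le h$, and give it weight 1. Suppose inductively that $p_0,\dots,p_{j-1}$ have nonnegative weights, with cost $\lesssim\varepsilon$ and with residual $z_j$ of length at most $\delta_j$. If $z_j=0$ or $j=m$, the claim follows from (EQ 11).

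Otherwise suppose also that $|p_i|\le(2k+1)r_i$ for $1\le i<j$, and that the unit vectors $\bar p_1,\dots,\bar p_{j-1},\bar z_j$ span a parallelepiped of $j$-volume $\Delta_j\ge(2k+1)^{1-j}$. All of this holds for $j=1$. Let $V$ be the span of these vectors, and consider the points

$$-r_j\Big(\alpha_0\bar z_j+\sum_{i=1}^{j-1}\alpha_i\bar p_i\Big)+e,\qquad 1\le\alpha_0,\dots,\alpha_{j-1}\le2,\quad e\perp V,\quad|e|\le\omega_j. \tag{EQ 13}$$

They lie within $(2k+1)r_j\le1$ of the test point, and hence in the sampling cube. A parallelepiped with unit edges and volume $\Delta_j$ has all its heights at least $\Delta_j$, so it contains a ball of radius $\Delta_j/2\ge\kappa$. The set (EQ 13) therefore contains a $j$-plate. Let $p_j$ be the first sample in this set, in a fixed order, and let $\alpha_i$ and $e$ be its parameters.

Give $p_j$ the weight $|z_j|/(\alpha_0r_j)$. For $1\le i<j$, increase the weight of $p_i$ by $|z_j|\alpha_i/(\alpha_0|p_i|)$. The new residual is

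$$z_{j+1}=\frac{|z_j|}{\alpha_0r_j}\,e ,$$

whose length is at most $\delta_j\omega_j/r_j=\delta_{j+1}$. The cost grows by at most

$$\delta_j\Big(|p_j|^2/r_j+2\sum_{i=1}^{j-1}|p_i|\Big)\lesssim\delta_jr_j=\varepsilon .$$

If $z_{j+1}\ne0$, it is orthogonal to $V$. Subtracting from $p_j$ its terms in $\bar p_i$ and $e$ then shows that

$$\Delta_{j+1}=\Delta_j\alpha_0r_j/|p_j|\ge\Delta_j/(2k+1).$$

This completes the induction and proves the claim. The weights are measurable in $y$, so the rule is a learner of all three kinds.

*Part (a).* Put $\kappa'=\kappa/(k2^{k+1})$. For each $j<m$ and each choice of $j$ coordinates, take the rectangular grid with spacing $\kappa'r_j$ in those coordinates and $\kappa'\omega_j$ in the others. Let $P$ be the union of these grids within the sampling cube. By (EQ 12), $|P|\lesssim h^{-k}$.

Consider a $j$-plate in the cube, with its $j$-dimensional factor parallel to a subspace $V$. By the Cauchy–Binet formula, the projection of $V$ onto some $j$ coordinates has determinant at least $\binom kj^{-1/2}$ in absolute value. Its singular values are at most 1, so its inverse has norm at most $2^k$.

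Starting from the center of the plate, we can therefore bring these $j$ coordinates to grid values by a move of length at most $\kappa r_j/2$ along $V$. Rounding the other coordinates moves us by at most $\kappa\omega_j/2$. The resulting grid point is in the plate, so the claim applies.

Taking $h$ to be a suitable constant times $N^{-1/k}$ proves (a) for large $N$. For bounded $N$, a single sample already gives error at most $3\sqrt k$.

*Part (b).* We may again assume that $N$ is large. Fix $y$, form $m$ batches of $\lfloor N/m\rfloor$ samples, and seek $p_j$ only in batch $j$. Given the earlier batches, the region to be hit has volume $\gtrsim h^k$. Hence, for constants $K,c'>0$ depending only on $k$,

$$\Pr\big(e_m(P,y)>Kh^{k\gamma}\big)\le m\exp(-c'Nh^k).$$

Since $e_m\le3\sqrt k$, enlarging $K$ makes this true for all $h>0$. Integration gives the bound on the mean.

For the uniform bound we use the epsilon-net theorem [Haussler and Welzl, 1987]. For a class of sets of fixed VC dimension there is a constant $K'$ such that, with probability tending to one, $N$ independent points meet every member of probability at least $K'\log N/N$. The ellipsoids in $\mathbb R^k$ form such a class, and each plate contains an ellipsoid of volume $\gtrsim h^k$. The claim thus applies with $h^k$ a large constant times $\log N/N$. Q.E.D.

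The distant samples in this rule cannot be avoided. Suppose a rule reads at most $k$ samples, all within a fixed multiple of $h=N^{-1/k}$ from $y$. Cut $Q$ into cubes of side about $h$. For nine tenths of these cubes only a bounded number of samples are eligible, and they span a bounded number of flats of dimension less than $k$. Nine tenths of such a cube lies at least a constant times $h$ from all those flats. At these points, affine functions of unit slope which vanish at the samples read force an error of order $h$.

The constants in Theorem 2 depend on $k$. We finish with a simpler rule, which makes $m$ nearest neighbor searches and has an absolute constant.

**Theorem 3.** Let $0<h\le1/2$, and suppose that every point within $2\sqrt h$ of $y$ is within $h$ of $P$. Then, in every dimension and for every $m\ge1$,

$$e_m(P,y)\le10\,h^{2-2^{1-m}}. \tag{EQ 14}$$

In particular, $m=1+\lceil\log_2\log_2(1/h)\rceil$ samples give error at most $20h^2$. For fixed $m$, no larger exponent of $h$ is valid in all dimensions, even with a constant depending on $k$.

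Under the same hypothesis, Omohundro's bound for the $k+1$ Delaunay vertices is $h^2$.

**Proof.** Put the origin at $y$, and let $\varepsilon=h^{2-2^{1-m}}$. For $1\le j<m$ now let $r_j=2h^{1-2^{j-m}}$, so that $2h\le r_j\le2\sqrt h$.

Let $p_0$ be the sample nearest the origin, and put $u_0=1$ and $z_1=p_0$. While $j<m$ and $z_j\ne0$, let $p_j$ be the sample nearest to $-r_j\bar z_j$, and give it weight $u_j=|z_j|/r_j$. The new residual is $z_{j+1}=u_j(p_j+r_j\bar z_j)$, of length at most $|z_j|h/r_j$. By induction,

$$|z_j|\le2^{1-j}\varepsilon\,h^{2^{j-m}-1}.$$

Since $|p_j|\le3r_j/2$, we have $u_j|p_j|^2\le\frac94|z_j|r_j\le9\cdot2^{-j}\varepsilon$. By (EQ 11) the error is at most

$$2^{1-m}\varepsilon+h^2+9(1-2^{1-m})\varepsilon\le10\varepsilon .$$

If $2^{m-1}\ge\log_2(1/h)$, then $\varepsilon\le2h^2$.

Finally, for small $h$ a cubical grid with $N\asymp h^{-k}$ points satisfies the hypothesis at every $y\in Q$. For $k\ge m$, Theorem 1 limits the exponent of $h$ on this grid to $2-2\beta_m$. This tends to $2-2^{1-m}$ as $k\to\infty$. Q.E.D.
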